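\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\journal{}
\begin{document}

\begin{frontmatter}
\title{Sharp limits to the Malliavin regularity of anticipated backward stochastic Volterra integral equations with deterministic generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In [B. Yang, T. Guo, arXiv:2501.14263], adapted M-solutions of backward stochastic Volterra integral equations with pointwise and average time-advanced terms were shown to be once Malliavin differentiable in $L^2$. We determine how far this can be improved when the generator is deterministic with bounded derivatives of all positive orders and the data are bounded in every Malliavin--Sobolev space. The process $Y$ always belongs to $L^p(0,T;\D^{\theta,p})$ when $1<p\le2$ and $\theta p\le2$. If $Z$ never enters with its time variables transposed, the range becomes $\theta\le2$, $1<p<\infty$. If, in addition, $Z$ enters only through its average, there is no restriction. Scalar examples with a constant advance show that the first two ranges are exact. In this scalar setting, every non-affine Lipschitz function of one transposed argument destroys second-order differentiability in $L^2$ for some smooth data, and the critical order is exactly $3/2$ if the function is convex. We also obtain a terminal value in $\D^\infty$ for which no scalar backward stochastic differential equation with a non-affine Lipschitz generator $h(z)$ has a solution in $L^2(0,T;\D^{3,2})$.
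\end{abstract}
\end{frontmatter}

\section{Introduction and motivation}\label{sec1}

Solutions of the backward stochastic differential equations (BSDEs, for short) of Pardoux and Peng \cite{PP} inherit one Malliavin derivative from their data under natural assumptions \cite{EPQ,MPR}. This identifies $Z$ with a trace of the derivative of $Y$, and it is a basic tool for Feynman--Kac formulas and numerical schemes. Yong \cite{Yong} proved first-order differentiability for adapted M-solutions of backward stochastic Volterra integral equations (BSVIEs, for short), whose generators contain both $Z(t,s)$ and $Z(s,t)$. Peng and Yang \cite{PY} allowed the generator of a BSDE to depend on future values of the solution, and Wen and Shi \cite{WS} did the same for BSVIEs.

Yang and Guo \cite{YG} added averages of future values. We study their anticipated BSVIE (ABSVIE, for short) in the form
\begin{equation}\label{eq}
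\left\{
\begin{aligned}
&Y(t)=\varphi(t)+\int_t^T\E\big[h(t,s,\Lambda(t,s))\,\big|\,\F_s\big]ds-\int_t^TZ(t,s)dW(s),\quad t\in[0,T],\\
&Y(t)=\varphi(t),\quad t\in[T,T+K],\\
&Z(t,s)=\eta(t,s),\quad (t,s)\in[0,T+K]^2\setminus[0,T]^2,
\end{aligned}\right.
\end{equation}
where $h$ is deterministic and $\Lambda$ consists of the nine arguments
\begin{gather*}
\Lambda_1=Y(s),\qquad \Lambda_2=Z(t,s),\qquad \Lambda_3=Z(s,t),\\
\Lambda_4=Y(s+\delta(s)),\qquad \Lambda_5=Z(t,s+\zeta(s)),\qquad \Lambda_6=Z(s+\zeta(s),t),\\
\Lambda_7=\int_s^{s+\delta(s)}e^{\lambda(s-v)}Y(v)dv,\qquad
\Lambda_8=\int_s^{s+\zeta(s)}e^{\lambda(s-v)}Z(t,v)dv,\\
\Lambda_9=\int_s^{s+\zeta(s)}e^{\lambda(s-v)}Z(v,t)dv.
\end{gather*}
The conditional expectation keeps the generator adapted, as in the adjoint equations of \cite{YG}. We call $\Lambda_3,\Lambda_6,\Lambda_9$ the \emph{transposed} arguments. Theorem 3 of \cite{YG} gives one Malliavin derivative in $L^2$ and treats all nine arguments alike. We ask how much more is true when the generator and the data are smooth.

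For BSDEs, second and higher derivatives have been obtained under additional hypotheses by Imkeller and dos Reis \cite{IdR} and Izumi \cite{Izumi}. Geiss and Ylinen \cite{GY} studied fractional smoothness of order at most one. Moment bounds on derivatives of the data, uniform in the time parameters of the derivative, give time regularity of $Z$; see \cite{HNS} for BSDEs and the recent work \cite{DD} for BSVIEs without transposed arguments. In the presence of $Z(s,t)$, Wang \cite{Wang} proved well-posedness in $L^p$ for $1<p\le2$, and Shi, Wang and Yong \cite[Example 3.3]{SWY} showed that $L^p$-integrability need not be inherited when $p>2$. We know of no earlier result that limits the order of differentiability for smooth Lipschitz generators and data in $\D^\infty$, even for BSDEs.

Suppose that $h$ has bounded derivatives of all positive orders in $\Lambda$, that the advances satisfy the conditions of \cite{YG}, and that the data are bounded in every space $\D^{k,p}$. Theorem \ref{th1} shows that $Y\in L^p(0,T;\D^{\theta,p})$ in the following ranges.
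\begin{center}
\begin{tabular}{ll}
\hline
Arguments allowed in $h$ & Range of $\theta\ge0$ and $1<p<\infty$\\
\hline
all nine & $p\le2$ and $\theta p\le2$\\
all except $\Lambda_3,\Lambda_6,\Lambda_9$ & $\theta\le2$\\
$\Lambda_1,\Lambda_4,\Lambda_7,\Lambda_8$ & no restriction\\
\hline
\end{tabular}
\end{center}
Our main result, Theorem \ref{th3}, shows that the first two ranges cannot be enlarged. The examples are scalar, the advance is any positive constant, and the generator is $x+\sin x$. It may be applied to any one transposed argument for the first row, and to $\Lambda_2$ or $\Lambda_5$ for the second. Regularity fails at almost every time in $(t_0,T)$, where $t_0>0$ is as small as we wish. Thus the single $L^2$-derivative of \cite{Yong,YG} can be improved neither in order nor in integrability. Averaging removes the loss entirely for $Z(t,\cdot)$ and does not help for $Z(\cdot,t)$.

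The loss is not peculiar to oscillating generators. For scalar equations with a constant advance, a Lipschitz function of one transposed argument gives a second derivative in $L^2$ for all smooth data only if it is affine. If it is convex and not affine, the critical order in $L^2$ is exactly $3/2$. Likewise, a scalar BSDE with a Lipschitz generator $h(z)$ has a third derivative in $L^2$ for all terminal values in $\D^\infty$ only if $h$ is affine.

The underlying obstruction goes back to Dahlberg \cite{Dahl}, who used tall bumps to show that only linear functions act by composition on $W^{2,2}(\R^d)$ when $d>4$. It cannot be applied directly to our data, because $\D^\infty$ is stable under composition with smooth generators. The new ingredient is an element of $\D^\infty$ whose martingale integrand has no moment above the second at any time after $t_0$. It is built from independent rare bumps placed on many short time intervals. The positive results use the Gaussian rotation of Maurey and Pisier \cite{Pisier}, which is also the basis of \cite{Hirsch,GY}. We combine it with a maximal function argument in the spirit of \cite{MS}, and with the theorem of Bourdaud and Meyer \cite{BM} on the map $f\mapsto|f|$.

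Section \ref{sec2} fixes the setting, and Section \ref{sec3} gives the $L^p$ estimates. The regularity results are proved in Section \ref{sec4} and their optimality in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}

Let $T>0$, $K\ge0$, $S=T+K$ and $\lambda\in\R$. Let $W$ be the canonical $m$-dimensional Brownian motion on $[0,S]$, with augmented filtration $(\F_t)$. The process $Y$ takes values in $\R^n$. We write $\E_s=\E[\,\cdot\,|\F_s]$, $\Delta=\{(t,s):0\le t\le s\le T\}$ and $\LL^p=L^p([0,S]\times\Omega)$. Random variables may take values in a separable Hilbert space, whose norm is written $|\cdot|$. We use the following assumptions.
\begin{itemize}
\item[(H1)] The functions $\delta,\zeta:[0,T]\to[0,\infty)$ are continuous, and $s+\delta(s)\le S$, $s+\zeta(s)\le S$. There is $M$ such that $\int_t^Tf(s+\zeta(s))ds\le M\int_t^Sf(s)ds$ for all $t\in[0,T]$ and all Borel $f\ge0$, and likewise for $\delta$.
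\item[(H2)] The function $h(t,s,x)$ is deterministic and Borel, $h(t,s,0)$ is bounded, and $h$ is $L$-Lipschitz in $x$.
\item[(H3)] The function $h$ is $C^\infty$ in $x$, and each $x$-derivative of positive order is bounded in $(t,s,x)$.
\end{itemize}
The data $(\varphi,\eta)$ are square integrable, $\varphi(t)$ is $\F_{T\vee t}$-measurable, $\eta(t,\cdot)$ is adapted, and $\varphi(t)=\E\varphi(t)+\int_0^t\eta(t,s)dW(s)$ for $t>T$.

\begin{definition}
An adapted M-solution is a square integrable pair $(Y,Z)$, with $Y$ and $Z(t,\cdot)$ adapted, that satisfies \eqref{eq} and $Y(t)=\E Y(t)+\int_0^tZ(t,s)dW(s)$ for a.e. $t\in[0,S]$.
\end{definition}

It is convenient to encode such a pair in one process. For $F\in\LL^p$, $p>1$, define $Y^F$ and $Z^F$ by
\[
Y^F(t)=\E_tF(t),\qquad F(t)=\E F(t)+\int_0^SZ^F(t,s)dW(s).
\]
Let $\Lambda_iF$ be the $i$-th argument formed from $(Y^F,Z^F)$, and let $\Gamma_iF$ be the same expression formed from $(|Y^F|,|Z^F|)$. If $\mathcal A$ is the set of indices of the arguments on which $h$ depends, put $\Lambda F=(\Lambda_iF)_{i\in\mathcal A}$ and $\Gamma F=\sum_{i\in\mathcal A}\Gamma_iF$. Then $|\Lambda F|\le\Gamma F$. Set
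\[
\Phi(t)=\varphi(t)+\int_{T\vee t}^S\eta(t,s)dW(s),\qquad
\I G(t)=1_{[0,T]}(t)\int_t^T\E_sG(t,s)ds.
\]
Every $\Phi\in\LL^2$ arises in this way, with $\varphi(t)=\E_{T\vee t}\Phi(t)$ and $\eta=Z^\Phi$. Since $\I G(t)$ is $\F_T$-measurable, the adapted M-solutions are exactly the pairs $(Y^F,Z^F)$ for which $F\in\LL^2$ solves
\begin{equation}\label{fix}
F=\Phi+\I h(\Lambda F).
\end{equation}
Here and below the variables $(t,s)$ of $h$ are suppressed.

Let $D$ be the Malliavin derivative and $(P_u)$ the Ornstein--Uhlenbeck semigroup, with generator $\mathcal L$. For $\theta\ge0$ and $1<p<\infty$, let $\D^{\theta,p}=(1-\mathcal L)^{-\theta/2}L^p(\Omega)$, with norm $\|X\|_{\theta,p}=\|(1-\mathcal L)^{\theta/2}X\|_p$. By Meyer's inequalities these are the usual spaces when $\theta$ is an integer \cite[Section 1.5]{Nualart}. Put $\D^\infty=\bigcap_{k,p}\D^{k,p}$ and $\LL^{\theta,p}=L^p(0,S;\D^{\theta,p})$.

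\begin{definition}
The data are smooth if $\operatorname{ess\,sup}_t\|\Phi(t)\|_{k,p}<\infty$ for all $k\ge0$ and $1<p<\infty$.
\end{definition}

The Wiener chaos expansion gives
\begin{equation}\label{commP}
P_u\E_s=\E_sP_u,\qquad Z^{P_uF}=e^{-u}P_uZ^F,
\end{equation}
and, for $X\in\D^{k,2}$ and $F\in\LL^{k,2}$,
\begin{equation}\label{commD}
D^k\E_sX=1_{[0,s]^k}\E_sD^kX,\qquad D^kZ^F(t,s)=1_{[0,s]^k}Z^{D^kF}(t,s).
\end{equation}
In particular $|D^k\Lambda F|\le\Gamma(D^kF)$. Also $\E_s$ is a contraction on $\D^{\theta,p}$, so $F\in\LL^{\theta,p}$ implies $Y^F\in\LL^{\theta,p}$.

We use the following known facts.
\begin{itemize}
\item[(F1)] If $f\ge0$ and $1\le p<\infty$, then $\|\int\E_sf(s)ds\|_p\le p\|\int f(s)ds\|_p$. This is the dual form of Doob's inequality.
\item[(F2)] For $0<\theta<d$, the complex interpolation space $[L^p,\D^{d,p}]_{\theta/d}$ is $\D^{\theta,p}$. This holds because $1-\mathcal L$ has bounded imaginary powers; see \cite{Stein} and \cite[1.15.3]{Triebel}.
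\item[(F3)] For $1<p\le2$,
\[
\|X\|_{2/p,p}^p\le C\Big(\|X\|_p^p+\int_0^1\|P_uX-X\|_p^p\,\frac{du}{u^2}\Big).
\]
Indeed, the right side describes the real interpolation space $(L^p,\D^{2,p})_{1/p,p}$ \cite[1.13.2]{Triebel}. Both $L^p$ and its isomorphic copy $\D^{2,p}$ have Fourier type $p$, so this space embeds in $[L^p,\D^{2,p}]_{1/p}$ by Peetre's theorem \cite{Peetre}.
\item[(F4)] For $0<\theta<3/2$ and real $f$, one has $\|\,|f|\,\|_{H^\theta(\R)}\le C\|f\|_{H^\theta(\R)}$ \cite{BM}. A nonnegative partition of unity gives the same bound on the circle.
\end{itemize}

\section{Well-posedness of ABSVIEs in $L^p$}\label{sec3}

Call $p\in(1,\infty)$ \emph{admissible} if $p\le2$ or if $h$ has no transposed argument. Fix such a $p$ and put $\rho=p\wedge2$. For $0\le r\le T$, $F\in\LL^p$ and $G$ defined on $\Delta\times\Omega$, let
\begin{align*}
a_F(r)^p&=\E\int_r^S|F(t)|^pdt+\E\int_0^r|F(t)-\E_rF(t)|^pdt,\\
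b_G(r)^p&=\E\int_0^T\Big(\int_{t\vee r}^T|G(t,s)|^\rho ds\Big)^{p/\rho}dt,
\end{align*}
and let $b_G(r)=0$ for $r>T$. For $\beta>0$ set
\[
\tn F=\sup_{0\le r\le T}e^{\beta r}a_F(r),\qquad [G]=\sup_{0\le r\le T}e^{\beta r}b_G(r).
\]
Since $a_F(0)=\|F\|_{\LL^p}$ and $a_F(r)\le2\|F\|_{\LL^p}$, the first of these is an equivalent norm on $\LL^p$.

\begin{lemma}\label{lem1}
Assume (H1) and let $p$ be admissible. With $C$ independent of $\beta$,
\[
[\Gamma F]\le C\tn F,\qquad \tn{\I G}\le C\beta^{1/\rho-1}[G].
\]
\end{lemma}
\begin{proof}
Let $f\ge0$ and $0\le c\le T$. By (H1) and H\"older's inequality, the functions $f(s)$, $f(s+\zeta(s))$ and $\int_s^{s+\zeta(s)}e^{\lambda(s-v)}f(v)dv$ have $L^\rho(c,T)$-norm at most $C\|f\|_{L^\rho(c,S)}$. The same is true with $\delta$. For the first inequality it therefore suffices to prove
\[
\E\int_0^T\|f\|_{L^\rho(t\vee r,S)}^p\,dt\le Ca_F(r)^p
\]
for $f=|Y^F|$, for $f=|Z^F(t,\cdot)|$ and, when $p\le2$, for $f=|Z^F(\cdot,t)|$. The first case follows from $\rho\le p$ and Jensen's inequality. In the second case, $\rho\le2$ and the Burkholder--Davis--Gundy inequality bound the left side by $C\int_0^T\E|F(t)-\E_{t\vee r}F(t)|^pdt\le Ca_F(r)^p$. In the third case $\rho=p\le2$, and the left side is at most
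\[
\int_r^S\E\int_0^S|Z^F(s,t)|^pdt\,ds\le C\int_r^S\E\Big(\int_0^S|Z^F(s,t)|^2dt\Big)^{p/2}ds\le Ca_F(r)^p.
\]

For the second inequality put $\bar G(t,s)=\E_sG(t,s)$. Then $b_{\bar G}\le Cb_G$, by Jensen's inequality if $p\le2$ and by (F1) applied to $|G|^2$ if $p>2$. For $t<r$ we have $(1-\E_r)\I G(t)=(1-\E_r)\int_r^T\bar G(t,s)ds$. Splitting the $s$-integral at the points $r+j/\beta$ and using H\"older's inequality on each piece, we get
\[
a_{\I G}(r)\le2\beta^{1/\rho-1}\sum_{j\ge0}b_{\bar G}(r+j/\beta)\le C\beta^{1/\rho-1}e^{-\beta r}[G].\qedhere
\]
\end{proof}

For each admissible $p$ we now take $\beta$ so large that
\begin{equation}\label{half}
|G|\le L\,\Gamma F\quad\Longrightarrow\quad\tn{\I G}\le\tfrac12\tn F.
\end{equation}

\begin{proposition}\label{pro1}
Assume (H1)--(H2) and let $p$ be admissible. For $\Phi\in\LL^p$, equation \eqref{fix} has a unique solution $F\in\LL^p$. It is the limit of the iterates $F_0=0$, $F_{j+1}=\Phi+\I h(\Lambda F_j)$. The solutions with data $\Phi$ and $\Phi'$ satisfy $\|F-F'\|_{\LL^p}\le C\|\Phi-\Phi'\|_{\LL^p}$.
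\end{proposition}
\begin{proof}
The process $\I h(0)$ is bounded, and $|h(\Lambda F)-h(\Lambda F')|\le L\Gamma(F-F')$. By \eqref{half}, the right side of \eqref{fix} is a contraction with constant $1/2$.
\end{proof}

The case $p=2$ corresponds to \cite[Theorem 1]{YG}, and the case $p\le2$ without advances to \cite{Wang}.

\section{Regularity of adapted M-solutions beyond the first order}\label{sec4}

Let $W'$ be an independent copy of $W$. We write $\E'$ for integration in $W'$ and $\bar\E$ for integration in both variables. The rotations
\[
\mathcal R_\eps(W,W')=(W\cos\eps+W'\sin\eps,\,-W\sin\eps+W'\cos\eps)
\]
form a $2\pi$-periodic group of measure preserving maps. For a functional $X$ of $W$ put $X^\eps=X\circ\mathcal R_\eps$. Mehler's formula says that $P_uX=\E'X^\eps$ when $\cos\eps=e^{-u}$.

\begin{lemma}\label{lem2}
Let $X\in\D^{1,2}$ take values in a Hilbert space. There is $X^*\ge0$ such that $|X^\eps-X|\le\eps X^*$ a.s. for each $\eps\in(0,2]$, and $\bar\E(X^*)^p\le C_p\E|DX|^p$ for $2\le p<\infty$.
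\end{lemma}
\begin{proof}
Let $\dot X=\int_0^SD_rX\,dW'(r)$. Given $W$, this variable is Gaussian, so $\bar\E|\dot X|^p\le C_p\E|DX|^p$. The identity $X^\eps-X=\int_0^\eps\dot X\circ\mathcal R_a\,da$ holds for smooth cylindrical $X$ and extends by density. Put
\[
X^*=\sup_{0<\eps\le2}\frac1\eps\int_0^\eps|\dot X\circ\mathcal R_a|\,da.
\]
Then $b\mapsto X^*\circ\mathcal R_b$ is a one-sided maximal function of the periodic function $a\mapsto|\dot X\circ\mathcal R_a|$. Apply the Hardy--Littlewood inequality on the circle, take expectations, and use the invariance of the measure.
\end{proof}

\begin{theorem}\label{th1}
Assume (H1)--(H3), let the data be smooth, and let $F$ solve \eqref{fix}.
\begin{itemize}
\item[(i)] $F\in\LL^{2/p,p}$ for $1<p\le2$.
\item[(ii)] If $h$ has no transposed argument, then $F\in\LL^{2,p}$ for $1<p<\infty$.
\item[(iii)] If $\mathcal A\subset\{1,4,7,8\}$, then $F\in\LL^{k,p}$ for all $k$ and $1<p<\infty$.
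\item[(iv)] If $h$ is affine in $x$, then $F\in\LL^{k,2}$ for all $k$.
\end{itemize}
The same conclusions hold for $Y$.
\end{theorem}
\begin{proof}
Step 1: Differentiation of the iterates. Let $p\ge2$ be admissible. By induction, the chain rule and \eqref{commD} show that $F_j\in\LL^{1,2}$ and
\[
DF_{j+1}=D\Phi+\I G_j,\qquad G_j(t,s)=1_{[0,s]}\nabla h(\Lambda F_j)\,D\Lambda F_j(t,s).
\]
Since $|G_j|\le L\Gamma(DF_j)$, \eqref{half} gives $\tn{DF_j}\le2\tn{D\Phi}$ for all $j$. An element $X$ of $\D^{1,2}$ with $X,DX\in L^p$ lies in $\D^{1,p}$ \cite[Section 1.5]{Nualart}. So the iterates are bounded in the reflexive space $\LL^{1,p}$, and
\begin{equation}\label{first}
F\in\LL^{1,p}\quad\text{for every admissible }p\ge2.
\end{equation}
This proves (i) for $p=2$. If $h$ is affine, the same argument applies to $D^k$ and proves (iv).

Now let $\mathcal A\subset\{1,4,7,8\}$. For any $X\in\LL^p$ we have $\Gamma_8X(t,s)\le C(\int_0^S|Z^X(t,v)|^2dv)^{1/2}$. Together with (H1), this gives
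\begin{equation}\label{good}
\|\Gamma X\|_{L^p(\Delta\times\Omega)}\le C_p\|X\|_{\LL^p},\qquad1<p<\infty.
\end{equation}
Hence every iterate lies in every $\LL^{k,p}$. The higher chain rule gives
\[
D^kF_{j+1}=D^k\Phi+\I G_j+\I G_j',\qquad|G_j|\le L\Gamma(D^kF_j),
\]
where $|G_j'|$ is bounded by a fixed polynomial in $\Gamma(D^lF_j)$, $1\le l<k$. Suppose that $(D^lF_j)_j$ is bounded in every $\LL^p$ for $l<k$. Then so is $(\I G'_j)_j$ by \eqref{good}, and so is $(D^kF_j)_j$ by \eqref{half}. Induction on $k$ proves (iii).

Step 2: A commutator estimate. Let $p$ be admissible and $0<u\le1$. Put $\eps=\arccos e^{-u}$, so that $u\asymp\eps^2$ and $du/d\eps\asymp\eps$. Write $X=\Lambda F$ and $Q_u=P_u[h(X)]-h(P_uX)$. By \eqref{commP}, $P_uF$ solves \eqref{fix} with $\Phi$ replaced by
\[
P_u\Phi+\I Q_u+\I\big(h(P_uX)-h(\Lambda P_uF)\big).
\]
Again by \eqref{commP}, $|P_uX-\Lambda P_uF|\le(e^u-1)\Gamma(P_uF)$. So the last term is $O(u)$ in $\LL^p$ by Lemma \ref{lem1}. Since the data are smooth, $P_u\Phi-\Phi$ is also $O(u)$. Proposition \ref{pro1} and (F1) now give
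\begin{equation}\label{comm}
\|P_uF-F\|_{\LL^p}^p\le Cu^p+C\int_0^T\E\Big(\int_t^T|Q_u(t,s)|ds\Big)^pdt.
\end{equation}
Let $\sigma(x)=\sqrt{1+x^2}-1$ for $x\ge0$. This function is convex, increasing and comparable to $\min(x,x^2)$. By (H3),
\[
|h(x')-h(x)-\nabla h(x)(x'-x)|\le C\sigma(|x'-x|).
\]
Apply this with $x=X$, first to $x'=X^\eps$ and then to $x'=\E'X^\eps$. The linear terms cancel in $Q_u=\E'h(X^\eps)-h(\E'X^\eps)$, and Jensen's inequality yields
\begin{equation}\label{Q}
|Q_u|\le C\,\E'\sigma(|X^\eps-X|).
\end{equation}

Step 3: Proof of (ii). Every exponent is now admissible. Use $\sigma(x)\le x^2$ and apply Lemma \ref{lem2} to the $L^2(t,T)$-valued variable $X(t,\cdot)$. The last term of \eqref{comm} is at most
\[
C\eps^{2p}\int_0^T\E\Big(\int_t^T|DX(t,s)|^2ds\Big)^pdt\le Cu^p\|DF\|_{\LL^{2p}}^{2p},
\]
by Lemma \ref{lem1} with exponent $2p$. By \eqref{first}, $(P_uF-F)/u$ is therefore bounded in $\LL^p$. As this space is reflexive, $F$ lies in the domain of the generator of $(P_u)$ on $\LL^p$, which is $\LL^{2,p}$.

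Step 4: Proof of (i) for $1<p<2$. This time apply Lemma \ref{lem2} to $X(t,s)$ for fixed $(t,s)$. By \eqref{Q},
\[
\int_0^1\E|Q_u|^p\frac{du}{u^2}\le C\,\bar\E\int_0^\infty\sigma(\eps X^*)^p\frac{d\eps}{\eps^3}
=C\,\bar\E(X^*)^2\int_0^\infty\sigma(v)^p\frac{dv}{v^3}\le C\,\E|DX|^2.
\]
The integral in $v$ converges at zero because $p>1$, and at infinity because $p<2$. Integrating over $\Delta$ and using \eqref{comm}, Lemma \ref{lem1} and \eqref{first}, we obtain
\[
\int_0^1\|P_uF-F\|_{\LL^p}^p\frac{du}{u^2}\le C+C\|DF\|_{\LL^2}^2<\infty.
\]
Now apply (F3) to $F(t)$ and integrate in $t$.
\end{proof}

For convex functions of one variable, more is true in $L^2$. We first transfer (F4) to Wiener space.

\begin{lemma}\label{lem3}
Let $1\le\theta<3/2$ and let $h:\R\to\R$ be convex and $L$-Lipschitz. Then $\|h(X)\|_{\theta,2}\le C_\theta(|h(0)|+L\|X\|_{\theta,2})$ for real $X\in\D^{\theta,2}$.
\end{lemma}
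\begin{proof}
For $f$ on the circle, put $|f|_\theta^2=\sum_{k\in\mathbb Z}|k|^{2\theta}|\hat f(k)|^2$. Let $f\in H^\theta$ be real and $a\in\R$. If $f-a$ has a zero, then $\|f-a\|_{H^\theta}\le C|f|_\theta$. Otherwise $|f-a|=\pm(f-a)$. In both cases, by (F4), the seminorm of $|f-a|$ is at most $C|f|_\theta$. We can write
\[
h(x)=h(0)+bx+\frac12\int(|x-a|-|a|)\,h''(da),\qquad|b|\le L,\quad h''(\R)\le2L.
\]
Minkowski's inequality therefore gives $|h\circ f|_\theta\le CL|f|_\theta$.

Let $X=\sum_lX_l$ be the chaos expansion of any $X\in L^2$, and let $f_X(\eps)=X^\eps$. This process is stationary, with $\bar\E[f_X(\eps)f_X(0)]=\sum_l\cos^l\eps\,\|X_l\|_2^2$. Now $\cos^l\eps$ is the characteristic function of a sum $\Sigma_l$ of $l$ independent symmetric signs. Hence $\bar\E|\hat f_X(k)|^2=\sum_l\PP(\Sigma_l=k)\|X_l\|_2^2$, and Khintchine's inequality gives
\[
\bar\E|f_X|_\theta^2=\sum_l\E|\Sigma_l|^{2\theta}\,\|X_l\|_2^2\asymp\sum_ll^\theta\|X_l\|_2^2.
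\]
Since $f_{h(X)}=h\circ f_X$ and $\|h(X)\|_2\le|h(0)|+L\|X\|_2$, the lemma follows.
\end{proof}

\begin{theorem}\label{th2}
Assume (H1) and $n=m=1$. Let $h(t,s,x)=\sum_{i=1}^9h_i(t,s,x_i)$, where each $h_i$ satisfies (H2) and is convex in $x_i$. If $1\le\theta<3/2$ and $\Phi\in\LL^{\theta,2}$, then $F$ and $Y$ belong to $\LL^{\theta,2}$.
\end{theorem}
\begin{proof}
Let $B=(1-\mathcal L)^{\theta/2}$, which commutes with $\I$. Each $\Lambda_i$ either preserves the order of every chaos or lowers it by one. Hence $\|B\Lambda_iF_j(t,s)\|_2\le\|\Lambda_i(BF_j)(t,s)\|_2$ whenever $F_j\in\LL^{\theta,2}$. By Lemma \ref{lem3},
\[
\|Bh(\Lambda F_j)(t,s)\|_2\le C\big(1+\|\Gamma(BF_j)(t,s)\|_2\big).
\]
For $p=2$, the quantity $[G]$ depends only on the numbers $\|G(t,s)\|_2$. Since $BF_{j+1}=B\Phi+\I Bh(\Lambda F_j)$, Lemma \ref{lem1} with $\beta$ large gives $\tn{BF_{j+1}}\le C+\frac12\tn{BF_j}$. The iterates are thus bounded in the Hilbert space $\LL^{\theta,2}$, which therefore contains $F$.
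\end{proof}

\section{Optimality of the regularity results}\label{sec5}

Let $n=m=1$, and fix $t_0\in(0,T)$ and $q\in[2,\infty)$. The value $q=2$ gives the exact ranges. Larger values show what survives under stronger assumptions on the data.

Let $\gamma$ be the standard Gaussian density. Choose $\chi\in C_c^\infty((-2,2))$ with $\chi(x)=x$ on $[-1,1]$. For integers $k\ge4$ put
\[
\pi_k=\int_{k-2}^{k+2}\gamma(x)dx,\quad J_k=\lceil1/\pi_k\rceil,\quad A_k=2^{-k}\pi_k^{-1/q},\quad f_k(x)=A_k\chi(x-k).
\]
Then $\sum_k\pi_k\le4\int_2^\infty\gamma<1/4$. Since $\pi_k=e^{-k^2/2+O(k)}$, as $k\to\infty$ we have
\begin{equation}\label{size}
A_k\to\infty,\qquad J_k=A_k^{q+o(1)},\qquad\gamma(k+1)=A_k^{-q+o(1)}.
\end{equation}
Let $e_{k,j}$, for $k\ge4$ and $1\le j\le J_k$, be distinct members of the uniformly bounded orthonormal family $\sqrt{2/t_0}\,\sin(\pi lr/t_0)1_{[0,t_0]}(r)$, $l\ge1$. The variables $g_{k,j}=\int e_{k,j}dW$ are independent, standard Gaussian and $\F_{t_0}$-measurable. Divide $(t_0,S]$ into $J_k$ intervals $I_{k,j}$ of equal length, and define
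\begin{equation}\label{xi}
U_k(s)=\sum_{j=1}^{J_k}1_{I_{k,j}}(s)f_k(g_{k,j}),\qquad U=\sum_{k\ge4}U_k,\qquad\xi=\int_{t_0}^SU(s)dW(s).
\end{equation}
The number $N_k=\#\{j:|g_{k,j}-k|<2\}$ is binomial with mean $J_k\pi_k\le2$. Hence
\begin{equation}\label{N}
\E e^{N_k}\le e^4\quad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem4}
The variable $\xi$ belongs to $\D^\infty$. Moreover, for every $l\ge0$ the derivatives have versions with
\begin{equation}\label{pointwise}
\sup_{r\in[0,S]^l,\ s\in[0,S]}\Big(\|D^l_rU(s)\|_q+\|D^l_r\xi\|_q\Big)<\infty.
\end{equation}
\end{lemma}
\begin{proof}
For $s\in I_{k,j}$ we have $D^lU_k(s)=f_k^{(l)}(g_{k,j})e_{k,j}^{\otimes l}$. Thus
\[
\int_0^S|D^lU_k(s)|^2ds\le C_lA_k^2J_k^{-1}N_k\le C_l4^{-k}N_k.
\]
By \eqref{N}, the series for $U$ converges in $\D^{l,p}(L^2(0,S))$ for all $l$ and $p$. The divergence operator maps $\D^{l+1,p}(L^2(0,S))$ into $\D^{l,p}$ \cite[Section 1.5]{Nualart}, so $\xi\in\D^\infty$.

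Since the $e_{k,j}$ are uniformly bounded, $\|D^l_rU_k(s)\|_q\le C_lA_k\pi_k^{1/q}=C_l2^{-k}$. This gives the bound for $U$. Finally,
\[
D^l_r\xi=\int_{t_0}^SD^l_rU(s)dW(s)+\sum_{i=1}^lD^{l-1}_{r^{(i)}}U(r_i),
\]
where $r^{(i)}$ is $r$ with its $i$-th entry removed. The Burkholder--Davis--Gundy and Minkowski inequalities give the bound for $\xi$.
\end{proof}

Consequently both $\Phi(t)=\E_t\xi$ and $\Phi(t)=\xi$ are smooth data. The first choice means $\varphi(t)=\E_t\xi$ and $\eta(t,s)=U(s)1_{\{s<t\}}$. By \eqref{pointwise}, this pair also lies in the class $\mathbb M^2[0,T+K]$ assumed in \cite[Theorem 3]{YG}.

The next lemma gives lower bounds for fractional norms. We write $p'=p/(p-1)$.

\begin{lemma}\label{lem5}
Let $1<p<\infty$, let $d\ge1$ be an integer, and let $0\le\theta\le d$. For $w\in C_c^\infty((k-1,k+1))$ and $\mathcal J\subset\{1,\dots,J_k\}$ put
\[
\ell(X)=\sum_{j\in\mathcal J}\int\E[X\,|\,g_{k,j}=x]\,w^{(d)}(x)dx.
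\]
Then, with $C$ depending only on $p,d,\theta$,
\[
|\ell(X)|\le C\,\gamma(k+1)^{-1/p}\,|\mathcal J|^{1/p'}\,\|w^{(d)}\|_{L^{p'}(\R)}^{1-\theta/d}\,\|w\|_{L^{p'}(\R)}^{\theta/d}\,\|X\|_{\theta,p}.
\]
\end{lemma}
\begin{proof}
Let $v$ be supported in $(k-1,k+1)$, and put $v_j=(v/\gamma)(g_{k,j})$. At most $N_k$ of the $v_j$ are nonzero, so $(\sum_{\mathcal J}|v_j|)^{p'}\le N_k^{p'-1}\sum_{\mathcal J}|v_j|^{p'}$. In the $j$-th term, bound $N_k$ by one plus the count over the other indices, which is independent of $g_{k,j}$. By \eqref{N},
\begin{equation}\label{sparse}
\Big\|\sum_{j\in\mathcal J}|v_j|\Big\|_{p'}\le C\Big(|\mathcal J|\int|v|^{p'}\gamma^{1-p'}\Big)^{1/p'}\le C\gamma(k+1)^{-1/p}|\mathcal J|^{1/p'}\|v\|_{L^{p'}(\R)}.
\end{equation}
If $X$ is a polynomial in an orthonormal Gaussian basis containing the $g_{k,j}$, then $d$ integrations by parts in each $g_{k,j}$ give
\[
\ell(X)=\sum_{j\in\mathcal J}\E\Big[X\,\frac{w^{(d)}}{\gamma}(g_{k,j})\Big]
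=(-1)^d\sum_{j\in\mathcal J}\E\Big[\langle D^dX,e_{k,j}^{\otimes d}\rangle\,\frac w\gamma(g_{k,j})\Big].
\]
Such polynomials are dense, and $|\langle D^dX,e_{k,j}^{\otimes d}\rangle|\le|D^dX|$. By H\"older's inequality and \eqref{sparse}, the first expression proves the claim for $\theta=0$ and the second for $\theta=d$. The other cases follow from (F2).
\end{proof}

We now state the main result. Note that $\xi$ does not depend on the generator.

\begin{theorem}\label{th3}
Let $n=m=1$ and let the generator of \eqref{eq} be $h(\Lambda_i)$, where $h:\R\to\R$ is Lipschitz and not affine. If $i\in\{5,6,9\}$, let $\zeta$ be a constant in $(0,K]$. Let $\xi$ be given by \eqref{xi}. For a.e. $t\in(t_0,T)$, the following hold for all $1<p<\infty$.
\begin{itemize}
\item[(i)] Let $i\in\{3,6,9\}$ and $\Phi(t)=\E_t\xi$. Then $Y(t)\notin\D^{\theta,p}$ whenever $\theta p>q+1$. If $h'$ is periodic, this holds whenever $\theta p>q$. If $h(x)=x+\sin x$, then also $Y(t)\notin L^p$ for $p>q$.
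\item[(ii)] Let $i\in\{2,5\}$ and $\Phi(t)=\xi$. Then $Y(t)\notin\D^{\theta,p}$ whenever $\theta>q+1/p$. If $h'$ is periodic, this holds whenever $\theta>q$.
\end{itemize}
\end{theorem}
\begin{proof}
Step 1: The solution after time $t_0$. Let $\mathcal C$ be the set of $F\in\LL^2$ such that $F(t)-\Phi(t)$ is $\F_{t_0}$-measurable for a.e. $t>t_0$. It is closed and contains $\Phi$. If $F\in\mathcal C$, then $Z^F=Z^\Phi$ a.e. on $(t_0,S)^2$. So for a.e. $t_0<t<s<T$,
\begin{align*}
&\Lambda_3F=\Lambda_6F=U(t),\quad\Lambda_9F=U(t)\int_0^\zeta e^{-\lambda v}dv&&\text{in case (i)},\\
&\Lambda_2F=U(s),\quad\Lambda_5F=U(s+\zeta)&&\text{in case (ii)}.
\end{align*}
All these variables are $\F_{t_0}$-measurable. Hence the contraction of Proposition \ref{pro1} maps $\mathcal C$ into itself, and the solution lies in $\mathcal C$. For a.e. $t\in(t_0,T)$ we obtain, in the two cases respectively,
\begin{equation}\label{explicit}
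Y(t)=\E_t\xi+(T-t)h(\kappa U(t)),\qquad Y(t)=\E_t\xi+\int_Ih(U(s))ds.
\end{equation}
Here $\kappa>0$ is a constant, and $I$ is $(t,T)$ or $(t+\zeta,T+\zeta)$. Replacing $h$ by $h(\kappa\,\cdot)$ affects neither its being non-affine nor the periodicity of its derivative. Since $\E_t\xi\in\D^\infty$, it remains to study
\[
X_1=h(U(t))\qquad\text{and}\qquad X_2=\int_Ih(U(s))ds.
\]

For $s\in I_{k,j}$ write $U(s)=f_k(g_{k,j})+R_k(s)$. The variable $R_k(s)$ is independent of $g_{k,j}$, its law does not depend on $s$, and $\PP(R_k(s)=0)\ge3/4$. In particular, by \eqref{size},
\[
\E|U(t)|^p\ge\tfrac34\E|f_k(g_{k,1})|^p\ge A_k^{p-q+o(1)}.
\]
So $U(t)\notin L^p$ for $p>q$. With \eqref{explicit}, this proves the last assertion of (i).

Step 2: The test functions. Fix an integer $d\ge\max(2,\theta)$. A Lipschitz polynomial is affine, so the distribution $h^{(d)}$ is not zero. Choose $\psi\in C_c^\infty(\R)$ such that
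\[
c(v)=\int h(y+v)\psi^{(d)}(y)dy=-\int h'(y+v)\psi^{(d-1)}(y)dy
\]
is not identically zero. The function $c$ is bounded. After translating $\psi$, we may assume $|c(0)|\ge\frac12\|c\|_\infty$. Then $c_k=\E c(R_k(s))$ satisfies
\begin{equation}\label{ck}
|c_k|\ge\big(\tfrac34\cdot\tfrac12-\tfrac14\big)\|c\|_\infty=\tfrac18\|c\|_\infty>0.
\end{equation}

For general $h$, put $\nu_k=1$ and $\tau=0$. If $h'$ has period $\tau>0$, put instead $\nu_k=\lfloor A_k/(2\tau)\rfloor$. In that case $c$ has period $\tau$, and by a partition of unity $\psi$ can be chosen from the start with support in an interval shorter than $\tau$. Define
\[
w(x)=\sum_{l=0}^{\nu_k-1}\psi\big(A_k(x-k)-l\tau\big).
\]
For large $k$ the summands have disjoint supports inside $(k-1,k+1)$. Hence
\begin{equation}\label{w}
\|w^{(d)}\|_{L^{p'}}^{1-\theta/d}\|w\|_{L^{p'}}^{\theta/d}=C A_k^{d-\theta}(\nu_k/A_k)^{1/p'}.
\end{equation}
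On the support of $w$ we have $f_k(x)=A_k(x-k)$. For $s\in I_{k,j}$, a change of variables therefore gives
\begin{equation}\label{pair}
\int\E[h(U(s))\,|\,g_{k,j}=x]\,w^{(d)}(x)dx=A_k^{d-1}\sum_{l=0}^{\nu_k-1}\E c(R_k(s)+l\tau)=\nu_kA_k^{d-1}c_k.
\end{equation}
For $s\notin I_{k,j}$ the left side vanishes, because $U(s)$ is independent of $g_{k,j}$.

Step 3: Proof of (i). Suppose that $X_1\in\D^{\theta,p}$. Apply Lemma \ref{lem5} with $\mathcal J=\{j\}$, where $t\in I_{k,j}$. By \eqref{pair}, $\ell(X_1)=\nu_kA_k^{d-1}c_k$. Using \eqref{size}, \eqref{ck} and \eqref{w}, we find
\[
\|X_1\|_{\theta,p}\ge A_k^{\theta-q/p+o(1)}(\nu_k/A_k)^{1/p}.
\]
Let $k\to\infty$. For $\nu_k=1$ this forces $\theta p\le q+1$. In the periodic case $\nu_k/A_k\to1/(2\tau)$, and it forces $\theta p\le q$.

Step 4: Proof of (ii). Suppose that $X_2\in\D^{\theta,p}$, and take $\mathcal J=\{j:I_{k,j}\subset I\}$. For large $k$ these intervals have total length at least $|I|/2$. By Fubini's theorem and \eqref{pair}, $|\ell(X_2)|\ge\frac12|I|\nu_kA_k^{d-1}|c_k|$. Since $|\mathcal J|\le J_k=A_k^{q+o(1)}$, Lemma \ref{lem5} now gives
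\[
\|X_2\|_{\theta,p}\ge A_k^{\theta-q/p-q/p'+o(1)}(\nu_k/A_k)^{1/p}=A_k^{\theta-q+o(1)}(\nu_k/A_k)^{1/p}.
\]
This forces $\theta\le q+1/p$ in general, and $\theta\le q$ in the periodic case.
\end{proof}

With $q=2$, these examples match the results of Section \ref{sec4}.

\begin{corollary}\label{cor1}
Let $n=m=1$, assume (H1) with $\zeta$ a positive constant, and fix $\mathcal A\subset\{1,\dots,9\}$, $\theta\ge0$ and $1<p<\infty$. Consider the assertion that $Y\in\LL^{\theta,p}$ for all smooth data and all $h$ that satisfy (H2)--(H3) and depend only on the arguments in $\mathcal A$.
\begin{itemize}
\item[(i)] If $\mathcal A$ meets $\{3,6,9\}$, it holds if and only if $p\le2$ and $\theta p\le2$.
\item[(ii)] If $\mathcal A$ meets $\{2,5\}$ but not $\{3,6,9\}$, it holds if and only if $\theta\le2$.
\item[(iii)] If $\mathcal A\subset\{1,4,7,8\}$, it always holds.
\end{itemize}
\end{corollary}
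\begin{proof}
Sufficiency is Theorem \ref{th1}. Necessity is Theorem \ref{th3} with $q=2$ and $h(x)=x+\sin x$.
\end{proof}

\begin{corollary}\label{cor2}
Let $n=m=1$, assume (H1) with $\zeta$ a positive constant, and let the generator be $h(\Lambda_i)$ with $h:\R\to\R$ Lipschitz.
\begin{itemize}
\item[(i)] For $i\in\{3,6,9\}$, one has $Y\in\LL^{2,2}$ for all smooth data if and only if $h$ is affine. If $h$ is convex and not affine, then $Y\in\LL^{\theta,2}$ for all smooth data when $\theta<3/2$, and this fails when $\theta>3/2$.
\item[(ii)] For $i\in\{2,5\}$, one has $Y\in\LL^{3,2}$ for all smooth data if and only if $h$ is affine.
\end{itemize}
\end{corollary}
\begin{proof}
Combine Theorem \ref{th1}(iv) and Theorem \ref{th2} with Theorem \ref{th3} for $p=q=2$.
\end{proof}

\begin{corollary}\label{cor3}
For each $t_0\in(0,T)$ there is an $\F_T$-measurable $\xi\in\D^\infty$ with the following property. For every non-affine Lipschitz $h:\R\to\R$, the square integrable solution of the scalar BSDE
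\[
Y(t)=\xi+\int_t^Th(Z(s))ds-\int_t^TZ(s)dW(s)
\]
satisfies $Y(t)\notin\D^{3,p}$ for all $t\in[t_0,T)$ and all $p>1$.
\end{corollary}
\begin{proof}
Take $K=0$ and $q=2$ in \eqref{xi}. On $[t_0,T]$ the solution is $Z=U$ and $Y(t)=\E_t\xi+\int_t^Th(U(s))ds$. Step 4 of the proof of Theorem \ref{th3} applies to $I=(t,T)$, and $3>2+1/p$.
\end{proof}

\begin{remark}
By Theorem \ref{th3}, imposing \eqref{pointwise} on smooth data for one finite $q$, however large, does not make $Y(t)$ an element of $\D^\infty$. We do not claim that the bounds of that theorem are sharp for $q>2$, and we do not decide what happens when \eqref{pointwise} holds for all $q$ at once. The endpoint $\theta=3/2$ in Corollary \ref{cor2} is also left open. The counterexamples apply to any larger class of generators, including the random ones of \cite{YG}, whereas Theorems \ref{th1} and \ref{th2} are proved only for deterministic $h$.
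\end{remark}

\end{document}
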